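# A Tight Conditional Lower Bound for Verifying Partial Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial strong structural controllability (PSSC), introduced by Zhang and Xia, lies between structural controllability and strong structural controllability. Both of the latter can be verified in time almost linear in the size $N$ of the system pattern. This paper shows that verifying PSSC of multi-input systems takes time $N^{2-o(1)}$, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. This holds already for networks that are acyclic apart from self-loops and have generic entries only on the diagonal. We match the bound with a deterministic test that runs in time $(1+n_*)N^{1+o(1)}$, where $n_*$ is the number of generic entries. Under the same hypothesis, the optimal exponent for systems with $n_*\le N^\gamma$ is therefore $1+\gamma$, for every rational $\gamma\in(0,1]$. For single-input systems, we unconditionally lower the known bound, which reaches order $N^5$, to $N^{1+o(1)}$.

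## 1. Introduction

Structural methods decide controllability from the pattern of a system, and much of their value for large networks comes from their speed. Structural controllability [1] asks for controllability at almost all parameter values. It amounts to a reachability test and a maximum matching, which take almost-linear time [4]. Strong structural controllability (SSC) [2] asks for controllability at all nonzero parameter values, and can be verified in linear time [3].

Zhang and Xia [5] connected the two notions by labelling each indeterminate entry as *generic* or *unspecified*. PSSC requires that, for almost all values of the former, no nonzero values of the latter destroy controllability. For single-input systems with $n$ states and $n_\times$ unspecified entries, they gave an $O(n_\times n^4)$ test. It rests on the fact that the unspecified entries can be examined one at a time. For several inputs they settled the case $n_\times=1$ and left the general case open. The next example shows what changes.

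**Example 1 (Motivating example).** Let
$$A=\begin{bmatrix}p_0&p_1&p_2\\0&0&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}p_3&p_4\\ \xi_1&0\\0&\xi_2\end{bmatrix},$$
where the $p_i$ are generic and the $\xi_i$ are unspecified. The mode $0$ is always controllable. The mode $p_0$ is uncontrollable exactly when $\xi_1=-p_0p_3/p_1$ and $\xi_2=-p_0p_4/p_2$. So the system is not PSSC, although it becomes PSSC once either $\xi_i$ is declared generic. Each further generic self-loop would bring another mode, and another question about the joint action of the unspecified entries. $\square$

This paper asks how fast PSSC can be verified. The main contributions are as follows.

1) We construct systems in which each generic self-loop evaluates a given Boolean circuit at a different argument (Theorem 1).

2) We deduce that systems with $n_*\le N^\gamma$ need time $N^{1+\gamma-o(1)}$, unless circuit satisfiability has an exponential speedup (Theorem 2). Even saving a superpolylogarithmic factor over $N^2$ would prove $\mathsf{NEXP}\not\subset\mathsf{P/poly}$ (Corollary 1).

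3) We match this bound for all systems, with any number of inputs (Theorem 3).

4) We verify PSSC of single-input systems in time $N^{1+o(1)}$ (Theorem 4).

We know of no earlier lower bound for this problem, and of no published test faster than those of [5]. Several ingredients come from elsewhere. Splitting the variables of a satisfiability instance is standard since [7]. It was applied to repeated unit propagation, a relative of our problem, in [8]. Starting from expressive circuit classes, and deriving circuit lower bounds from logarithmic savings, follows [9]. Our upper bound combines the elimination tests for SSC [2, 3] with the Dulmage–Mendelsohn analysis of nonzero modes in [5, 6]. Its implementation uses the data structure and barrier function of [10], and adapts the decremental algorithm for strongly connected components given there. See also [11] for a related use of that data structure.

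Section 2 formulates the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 discusses their implications. Proofs are collected in the appendix.

**Notations:** $J_n=\{1,\dots,n\}$, $e_i$ is the $i$th unit vector, $\mathbf 1_S$ is the indicator vector of $S$, and $G_j$ is the $j$th column of a matrix $G$. A tuple of complex numbers is *free* if it is algebraically independent over $\mathbb Q$. Almost every tuple is free.

## 2. Problem formulation and preliminaries

### 2.1. Notion of PSSC

Consider $\dot x=Ax+Bu$ with pattern $[\bar A,\bar B]\in\{0,*,\times\}^{n\times(n+m)}$. The values of the $n_*$ generic entries ($*$) form a vector $p\in\mathbb C^{n_*}$. Those of the $n_\times$ unspecified entries ($\times$) form a vector $\xi\in(\mathbb C\setminus\{0\})^{n_\times}$.

**Definition 1 ([5]).** $(\bar A,\bar B)$ is PSSC if, for almost all $p$, the pair $(A,B)$ is controllable for every $\xi$.

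The pattern is given as a list of its indeterminate entries, and its size is
$$N=n+m+n_*+n_\times .$$
The *system graph* has a vertex for each state and input, and an edge $j\to i$ for each indeterminate entry $(i,j)$. Write
$$H=[A-\lambda I,\,B]=G(p,\lambda)+X(\xi),$$
where $X$ holds the unspecified entries. By the PBH test, $(A,B)$ is uncontrollable if and only if $q^\top H=0$ for some $\lambda$ and some $q\neq0$. Such a $\lambda$ is an *uncontrollable mode*.

### 2.2. The hardness hypothesis

Algorithms run on a random-access machine and are deterministic unless stated otherwise. Circuits consist of NOT gates and two-input AND and OR gates, with no restriction on depth.

**Hypothesis 1.** There is no $\delta>0$ such that satisfiability of circuits with $\nu$ variables and $s\ge\nu$ gates can be decided in time $2^{(1-\delta)\nu}s^{O(1)}$.

We do not assume the exponential time hypothesis for $k$-CNF formulas or its strong form, whose refutation was recently reported (see [12]). We know of no algorithm that contradicts Hypothesis 1.

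### 2.3. Preliminaries

Let $\mathcal B$ be the bipartite multigraph on the rows and columns of $H$. It has a *$*$-edge* for each generic entry, a *$\times$-edge* for each unspecified entry, and a *$\lambda$-edge* at each position $(i,i)$. Each row and column meets at most one $\lambda$-edge, so a perfect matching is determined by its other edges. Expanding a determinant therefore gives the following.

**Lemma 1.** The monomials of a minor of $H$, as a polynomial in $(p,\xi,\lambda)$, correspond bijectively to the perfect matchings of the associated subgraph of $\mathcal B$. The same holds for $G$, with the $\times$-edges omitted.

We recall the Dulmage–Mendelsohn decomposition [13]. Take a square matrix whose bipartite multigraph has a perfect matching, and fix one. Draw an arc $j\to j'$ for each unmatched edge between column $j$ and the row matched to column $j'$. The strongly connected components of this *column digraph*, with their matched rows, are the *blocks*. The determinant is, up to sign, the product of the block determinants. Each block is connected, and each of its edges lies in one of its perfect matchings.

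Let $L$ be a list of subsets of $J_n$ that has a system of distinct representatives (SDR). Let $Z(L)$ be the set of rows used by every SDR. A sublist is *tight* if its union has as many elements as the sublist has members. The definition and Hall's theorem give two facts.

- **(F1)** Appending a set $F$ preserves the existence of an SDR if and only if $F\not\subseteq Z(L)$.
- **(F2)** $Z(L)$ is the union of all members of tight sublists.

## 3. Lower bounds for multi-input systems

### 3.1. Systems that evaluate circuits

Let $C$ be a circuit with $k\ge2$ variables $z_1,\dots,z_k$ and $s$ gates. By De Morgan's laws, we may assume that its *nodes* are the $2k$ literals and $O(s)$ AND and OR gates. We may also assume that each gate has two distinct children, and that the output $g_{\rm out}$ is a gate.

The system $\Sigma_C$ has a state $t_a$ with a generic self-loop $p_a$ for each $a\in\{0,1\}^k$. It also has two states $g,g'$ for each node $g$. All remaining edges are unspecified. Between states, they are

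- $g'\to g$, for each node $g$;
- $g\to t_a$, for each literal $g$ and each $a$ at which $g$ is true;
- $g\to h$ and $g\to h'$, for each gate $g$ and each child $h$ of $g$.

There is one input for each of the following sets, with an edge to every state in the set:

- **(I1)** $\{g,g'\}$, for each node $g$;
- **(I2)** $\{g,h,h'\}$, for each AND gate $g$ and each child $h$ of $g$;
- **(I3)** $\{z_1,\neg z_1,g_{\rm out}\}$.

Thus $n_*=2^k$, $m=O(k+s)$ and $N=O(k2^k+s)$. The system can be built in time $O(k2^k+s)$, and its graph is acyclic apart from the self-loops.

**Theorem 1.** Suppose the $p_a$ are distinct and nonzero. The numbers that are uncontrollable modes of $\Sigma_C$ for some $\xi$ are exactly the $p_a$ with $C(a)=1$. Hence $\Sigma_C$ is PSSC if and only if $C$ is unsatisfiable. Moreover, for every $C$, declaring all but at most $k-1$ of the unspecified entries generic yields a PSSC system.

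By the last statement, $\Sigma_C$ is always structurally controllable. It also passes all the single-entry tests that [5, Section 4] gives as necessary conditions.

### 3.2. Consequences for verification

**Theorem 2.** Assume Hypothesis 1, and fix $\varepsilon>0$ and a rational $\gamma\in(0,1]$. No algorithm decides PSSC in time $O(N^{1+\gamma-\varepsilon})$ on any one of the following classes of systems:

i) $n_*\le N^\gamma$;  ii) $m\le N^\gamma$;  iii) $n_\times\le N^\gamma$.

This remains true for system graphs that are acyclic apart from self-loops. In cases i) and ii), the generic entries may also be confined to the diagonal of $\bar A$.

The next statement needs no hypothesis.

**Corollary 1.** If the PSSC systems can be recognized in time $N^2/(\log N)^{\omega(1)}$, even nondeterministically, then $\mathsf{NEXP}\not\subset\mathsf{P/poly}$.

**Remark 1.** When $p$ is real, the values of $\xi$ in the proof of Theorem 1 can be taken real. So the results of this section also hold for PSSC over the real field.

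## 4. Matching upper bounds

### 4.1. Necessary and sufficient conditions

A *scheme* $\mathcal P$ assigns to each column $j$ two sets $F_j,U_j\subseteq J_n$. We use two schemes, and in both $U_j$ is the set of rows of the $\times$ entries of column $j$.

- In $\mathcal P^0$, the set $F_j$ consists of the rows of the $*$ entries of column $j$.
- In $\mathcal P^1$, row $j$ is added to this set for each $j\le n$.

We write $\mathcal P^1-c$ for $\mathcal P^1$ without column $c$.

A *run* on a scheme starts with an empty list $L$. With $Z=Z(L)$, it applies the following rules for as long as possible, using each column at most once.

- **(R1)** If $U_j\subseteq Z$ and $F_j\not\subseteq Z$, append $F_j$.
- **(R2)** If $F_j\subseteq Z$ and $U_j\setminus Z=\{i\}$, append $\{i\}$.

By (F1), the list always has an SDR. The set $Z$ only grows, and it contains $U_j$ once column $j$ has been used.

A matrix whose column supports are the $F_j$ is *regular* if each of its square submatrices with a perfect matching is nonsingular. By Lemma 1, $G(p,0)$ is regular for $\mathcal P^0$ when $p$ is free, and $G(p,\lambda)$ is regular for $\mathcal P^1$ when $(p,\lambda)$ is free.

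**Proposition 1.** Let $G$ be regular for $\mathcal P$, and take any run on $\mathcal P$. The run ends with $Z=J_n$ if and only if $G+X$ has rank $n$ for every $X$ whose column supports are exactly the $U_j$.

In particular, this outcome does not depend on the run. When it occurs, we call $\mathcal P$ *complete*.

It remains to handle nonzero modes that depend algebraically on $p$. Suppose $\mathcal P^1$ is complete, and fix a run on it. Attach the vector $G_j(p,\lambda)$ to each step (R1), and the vector $e_i$ to each step (R2). These vectors form an $n\times n$ matrix $M(p,\lambda)$ with a perfect matching. Each block of $M$ is either a single entry $1$ or a submatrix of $G$.

Call a block *dynamic* if it has two perfect matchings with different numbers of $\lambda$-edges. This is the condition $\gamma_{\rm nz}=1$ of [5, 6]. The following lemma is a form of the root lemmas used there, and we include a proof.

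**Lemma 2.** Let $p$ be free, and let $D(p,\lambda)$ be the determinant of a block. Then $D(p,\cdot)$ has a nonzero root if and only if the block is dynamic. If $z$ is such a root and $\pi$ is any generic entry of the block, then replacing $\pi$ by $z$ in $p$ gives a free tuple.

Choose one generic entry in each dynamic block, and call its column a *test column*. There are at most $\min\{n,n_*\}$ test columns.

**Proposition 2.** $(\bar A,\bar B)$ is PSSC if and only if $\mathcal P^0$ and $\mathcal P^1$ are complete and $\mathcal P^1-c$ is complete for every test column $c$.

**Example 2 (Example 1 continued).** Columns $1,4,5$ show that $\mathcal P^0$ is complete, and columns $1,2,3$ show that $\mathcal P^1$ is complete. The only dynamic block is $p_0-\lambda$, so column $1$ is the only test column. A run on $\mathcal P^1-1$ appends $\{1,2\}$ and $\{1,3\}$, and stops with $Z=\emptyset$. Hence the system is not PSSC. $\square$

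### 4.2. Efficient verification

Recomputing $Z$ by a graph search after every step costs $O(nN)$ per run, which would leave a factor $n$ above Theorem 2. The next result removes this factor.

**Proposition 3.** A run on $\mathcal P^0$, $\mathcal P^1$ or $\mathcal P^1-c$ can be carried out in time $N^{1+o(1)}$.

**Theorem 3.** PSSC of an arbitrary structured system can be decided in time $(1+\min\{n,n_*\})\,N^{1+o(1)}$. If all generic entries lie on the diagonal of $\bar A$, time $O((1+n_*)N)$ suffices.

With one input, all test columns can be handled together.

**Theorem 4.** PSSC of a single-input system can be decided in time $N^{1+o(1)}$.

## 5. Implications for the existing theory

Theorems 2 and 3 together give the following.

**Corollary 2.** Assume Hypothesis 1, and let $\gamma\in(0,1]$ be rational. The infimum of the exponents $\tau$ for which PSSC of systems with $n_*\le N^\gamma$ is decidable in time $O(N^\tau)$ equals $1+\gamma$. For unrestricted systems it equals $2$.

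Under Hypothesis 1, PSSC is thus strictly harder to verify than either of the two notions it connects. When $n_*=0$ there are no test columns, and Proposition 2 reduces to the two elimination runs for SSC in [3]. Each generic entry adds at most one run. Corollary 2 says that, in the worst case, no method saves a polynomial factor by sharing work between these runs.

Corollary 1 also bears on the form that a criterion can take. SSC is certified by two elimination orders, which can be checked in linear time. Certificates for PSSC that could be checked in time $O(N^{2-\varepsilon})$ would prove $\mathsf{NEXP}\not\subset\mathsf{P/poly}$, however hard they were to find.

## 6. Conclusions

The single-input test of [5] can be improved to almost-linear time. For multi-input systems, almost-quadratic time suffices, and it is optimal under Hypothesis 1. Our hard systems are sparse and have polynomially many inputs. The optimal exponent for dense systems, and for a fixed number $m\ge2$ of inputs, is not determined here.

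## Appendix: Proofs of the technical results

We repeatedly use an elementary fact about a sum $\sum_{i=1}^r q_i\xi_i$ with all $q_i\ne0$. By choosing nonzero $\xi_i$, it can be given any nonzero value if $r=1$, and any value if $r\ge2$.

**Proof of Theorem 1.** The column of $q^\top H=0$ belonging to a vertex $v$ concerns the weighted sum of $q$ over the out-neighbours of $v$. It says that this sum is $\lambda q_v$ if $v$ is a state, and $0$ if $v$ is an input. Call a state $v$ *live* if $q_v\ne0$.

Suppose $q^\top H=0$ with $q\neq0$. If $\lambda=0$, column $t_a$ gives $q_{t_a}=0$, column $g'$ gives $q_g=0$, and (I1) gives $q_{g'}=0$. Thus $\lambda\ne0$, and the state columns give the following.

- A state $t_a$ can be live only if $\lambda=p_a$, so at most one of them is live.
- A state $g'$ is live if and only if $g$ is.
- A literal is live if and only if it is true at an $a$ with $t_a$ live.
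- A live gate has a live child.

Since $q\neq0$, some $t_a$ is live, and $\lambda=p_a$. By (I2), both children of a live AND gate are live. By induction, every live node is true at $a$. Exactly one of $z_1,\neg z_1$ is live, so (I3) forces $g_{\rm out}$ to be live. Hence $C(a)=1$.

Conversely, let $C(a)=1$ and $\lambda=p_a$. Give arbitrary nonzero weights to the edges leaving the literals. Let the live states be $t_a$ and the states $g,g'$ of all nodes true at $a$. For a true literal $g$, let $q_g$ be the weight of $g\to t_a$ divided by $\lambda$. Put $q=1$ on the other live states. This satisfies the columns of the literals and of all states $t_b$.

The remaining columns involve disjoint sets of unspecified entries, so they can be treated separately. A live state among them has at least one live out-neighbour. A state that is not live has zero or two. An input has zero, two or three. In each case, nonzero weights satisfy the column, so $p_a$ is an uncontrollable mode.

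Finally, keep at most $k-1$ entries unspecified. For almost all values of the others, every entry is nonzero and the $p_a$ are distinct. So an uncontrollable mode is some $p_a$, and the $k$ literals true at $a$ are live. For such a literal $g$, let $w$ be the weight of $g'\to g$, and let $b,b'$ be the weights of its input (I1). Then $p_aq_{g'}=wq_g$ and $bq_g+b'q_{g'}=0$, whence
$$p_ab+b'w=0 .$$
One of the $k$ disjoint triples $(w,b,b')$ is entirely generic. There are finitely many such equations, and almost all values violate them all. $\square$

**Proof of Theorem 2.** Let $C_0$ have $\nu$ variables and $s\ge\nu$ gates, with $\nu$ large. For $2\le k\le\nu$, put
$$C(a)=\bigvee_{a'\in\{0,1\}^{\nu-k}}C_0(a,a'),\qquad a\in\{0,1\}^k .$$
This circuit has $O(s2^{\nu-k})$ gates. By Theorem 1, $\Sigma_C$ is PSSC if and only if $C_0$ is unsatisfiable. Its parameters are
$$n_*=2^k,\qquad m=O(s2^{\nu-k}),\qquad N=O\big(s(2^k+2^{\nu-k})\big). \tag{1}$$

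In case i), take $k=\lfloor\gamma\nu/(1+\gamma)\rfloor$. In cases ii) and iii), take $k=\lceil\nu/(1+\gamma)\rceil$. In case iii), also declare the edges leaving the literals generic. This gives $n_\times=O(s2^{\nu-k})$. It does not change the answer, since the preceding proof allowed arbitrary nonzero weights on those edges.

In each case $N=O(s2^{\nu/(1+\gamma)})$, and the restricted parameter is $O(s2^{\gamma\nu/(1+\gamma)})$. To meet the restriction, add a disjoint directed path of states that starts at one new input. Label its edges $\times$ in cases i) and ii), and $*$ in case iii). The path is controllable whenever its weights are nonzero, so the answer is unchanged. A suitable length puts the system in the required class, with $N\le s^{O(1)}2^{\nu/(1+\gamma)}$.

We may assume $\varepsilon\le\gamma$. An algorithm with running time $O(N^{1+\gamma-\varepsilon})$ would then decide satisfiability of $C_0$ in total time $2^{(1-\varepsilon/2)\nu}s^{O(1)}$, contrary to Hypothesis 1. $\square$

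**Proof of Corollary 1.** Williams [14, Theorem 1.1] proved that $\mathsf{NEXP}\not\subset\mathsf{P/poly}$ if there is a superpolynomial function $\sigma$ with the following property. For every $d$, unsatisfiability of circuits with $\nu$ variables and $\nu^d$ gates can be recognized nondeterministically in time $2^\nu\,\mathrm{poly}(\nu^d)/\sigma(\nu)$.

Take $k=\lceil\nu/2\rceil$ in (1). Then $2^{\nu/2}\le N=O(s2^{\nu/2})$, so the assumed algorithm recognizes unsatisfiability in time $s^22^\nu/\nu^{\omega(1)}$. $\square$

**Proof of Proposition 1.** Attach $G_j$ to each step (R1) and $e_i$ to each step (R2). By regularity, a family of distinct columns of $G$ and unit vectors is linearly independent whenever their supports have an SDR. In particular, the attached vectors are independent. The vectors of a tight sublist therefore span the coordinate subspace on its union. By (F2), any $q$ that annihilates the attached vectors vanishes on $Z$.

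*Suppose $q^\top(G+X)=0$.* We claim that $q$ annihilates the attached vectors, and argue by induction on the steps. In a step (R1), $q$ vanishes on $U_j$, so $q^\top G_j=0$. In a step (R2), column $j$ reduces to $q_iX_{ij}=0$, so $q_i=0$. This proves the claim. If the run ends with $Z=J_n$, then $q=0$.

For later use, note that this argument needs only that the attached vectors are independent and that each $G_j$ vanishes outside $F_j$.

*Suppose the run ends with $Z\ne J_n$.* Consider the vectors $e_i$ with $i\notin Z$, and the unused columns $G_j$ with $F_j\not\subseteq Z$. By (F1) and regularity, none of them lies in the span of the attached vectors. So some $q$ annihilates the attached vectors and none of these finitely many others. Its support is $J_n\setminus Z$.

We choose $X$ column by column, according to $r=|U_j\setminus Z|$.

- If $r=0$, then either $F_j\subseteq Z$ or column $j$ was used in a step (R1), because the run has ended. Thus $q^\top G_j=q^\top X_j=0$ for any choice of $X_j$.
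- If $r=1$, then column $j$ is unused. As (R2) does not apply, $F_j\not\subseteq Z$. So $q^\top G_j\ne0$, and a nonzero entry of $X_j$ can cancel it.
- If $r\ge2$, then $q^\top X_j$ can be given any value.

This yields $q^\top(G+X)=0$. $\square$

**Proof of Lemma 2.** By Lemma 1, $D(p,\cdot)$ is nonzero, and it involves two different powers of $\lambda$ exactly when the block is dynamic. This proves the first statement.

For a dynamic block, treat $p$ as indeterminates and write $D=\lambda^rD_0$ with $\lambda\nmid D_0$. The polynomial $D_0$ is homogeneous. It involves $\lambda$ and every generic entry of the block. We claim that it is irreducible.

For a block of order one, $D_0=\pi-\lambda$. In a larger block, each row and column has at least two edges, and hence a $*$-edge. Suppose $D_0=D_1D_2$ with nonconstant factors. Both are homogeneous and not divisible by $\lambda$, so each involves a generic entry.

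The total degree of $D_0$ in the generic entries of any one row or column is $1$. So these entries all occur in the same factor, and not in the other. Colour each row and column by that factor. Both colours occur, and each $*$-edge has ends of equal colour. Since the block is connected, some $\lambda$-edge $e$ joins, say, a row of colour 1 to a column of colour 2.

The factors are homogeneous and share no generic entry. Hence every product $\mu_1\mu_2$ of a monomial of $D_1$ and a monomial of $D_2$ occurs in $D_0$. The corresponding perfect matching contains $e$ if and only if $\mu_1$ has no entry from the row of $e$. It also contains $e$ if and only if $\mu_2$ has no entry from the column of $e$. So membership of $e$ depends on neither $\mu_1$ nor $\mu_2$. But some perfect matching contains $e$, and another contains a $*$-edge in the same row. This contradiction proves the claim.

By Gauss's lemma, $D_0$ divides every rational polynomial that vanishes at $(p,z)$. Since $D_0$ involves $\pi$, so does every nonzero polynomial of this kind. This is the second statement. $\square$

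**Proof of Proposition 2.** Fix any free $p$. We show that the conditions hold if and only if $H$ has rank $n$ for all $\xi$ and $\lambda$. Lemmas 1 and 2 give the following.

$(\dagger)$ If $z$ is a nonzero root of the determinant of a block with test column $c$, then $G(p,z)$ without column $c$ is regular for $\mathcal P^1-c$.

*Sufficiency.* Let $q^\top H=0$. If $\lambda=0$, then $q=0$ because $\mathcal P^0$ is complete. If $\det M(p,\lambda)\ne0$, then $q=0$ by the note in the proof of Proposition 1. Otherwise $\lambda$ is a nonzero root of a block determinant. That block is dynamic, and $q=0$ by $(\dagger)$ and Proposition 1.

*Necessity.* If $\mathcal P^0$ is not complete, apply Proposition 1 at $\lambda=0$. If $\mathcal P^1$ is not complete, apply it at a $\lambda$ with $(p,\lambda)$ free.

Suppose now that $\mathcal P^1-c$ is not complete for a test column $c$. Let $z$ be a nonzero root of the determinant of its block. By $(\dagger)$, there are $q\neq0$ and $\xi$ such that $q$ annihilates every column of $H$ at $\lambda=z$, except possibly column $c$. We show that it annihilates this column too.

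Identify the members of the final list of the fixed run with the columns that produced them. A sublist is tight if and only if no arc of the column digraph of $M$ leaves it. So the set $T$ of members reachable from $c$ is the smallest tight sublist containing $c$, and it contains the block of $c$.

Let $t$ be the step at which the last member of $T$ is appended. Before that step, no tight sublist contains $c$. By (F2), omitting $c$ therefore changes none of the sets $Z$ consulted in steps $1,\dots,t$. Hence these steps, with the step for $c$ left out, begin a valid run on $\mathcal P^1-c$. Column $c$ was used in a step (R1), so $U_c\subseteq Z$ in this new run.

By the proof of Proposition 1, $q$ vanishes on $U_c$ and annihilates the vectors attached to $T\setminus\{c\}$. At $\lambda=z$, these vectors are independent by $(\dagger)$. The vectors attached to all of $T$ are dependent, because they are supported on $|T|$ rows and their determinant has the block determinant as a factor. Thus $G_c(p,z)$ lies in the span of the others, and $q^\top(G_c+X_c)=0$. $\square$

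**Proof of Proposition 3.** For a digraph and a vector $y$ on its vertices, put $(\partial y)_e=y_{{\rm head}(e)}-y_{{\rm tail}(e)}$. For positive arc weights $w$, put $\|y\|_w=\sum_ew_e|(\partial y)_e|$. We use the deterministic min-ratio cut data structure of van den Brand et al.

**Lemma 3 ([10, Definition 5.2 and Theorem 5.4]; restated in [11, Section 2.1]).** Consider a digraph with at most $K$ vertices and at most $K$ arcs, with weights satisfying $|\log w_e|\le(\log K)^{O(1)}$. Let $\psi$ and $y$ be vertex vectors with $\sum_v\psi_v=0$, and let $\theta>0$. There is a deterministic data structure, with a factor $1\le\beta\le K^{o(1)}$, that supports the following in amortized time $K^{o(1)}$ per operation.

a) It inserts or deletes an arc, transfers an amount of $\psi$ between two vertices, or returns a coordinate of $y$.

b) After each update, it holds an implicit vertex set $S$. It returns $\psi^\top\mathbf 1_S$ and a number $\omega\ge\|\mathbf 1_S\|_w$ such that
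$$\frac{\psi^\top\mathbf 1_S}{\omega}\le\frac1\beta\,\min_{\partial\Delta\ne0}\frac{\psi^\top\Delta}{\|\Delta\|_w}.$$

c) Given $0<\eta\le1/\omega$, it performs a *toggle* $y\leftarrow y+\eta\mathbf 1_S$. It then reports a set of arcs. This set includes each $e$ for which $w_e(\partial y)_e$ has changed by at least $\theta$ since $e$ was inserted or last reported. In total, $t$ toggles report at most $K^{o(1)}t/\theta$ arcs.

Given an integer vertex vector $b$, a *flow* is a vector $f\ge0$ with $\partial^\top f=b$. An arc is *idle* if it carries zero in every flow.

**Lemma 4.** Suppose a digraph has at most $K$ vertices and at most $K$ arcs, and every flow satisfies $\sum_ef_e\le K$. Arcs are deleted online in such a way that a flow always exists. Then the set of idle arcs can be maintained in total time $K^{1+o(1)}$.

*Proof.* An idle arc stays idle, and removing it does not change the flows. So we remove idle arcs as we find them. Assume $K\ge4$, and put $\alpha=1/\log_2K$ and $\theta=1/(100\beta)$. Define
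$$\rho_e=1+(\partial y)_e,\qquad \Phi=b^\top y+\frac1\alpha\sum_e\rho_e^{-\alpha},$$
where the sum runs over the present arcs. We start at $y=0$, where $\Phi\le K/\alpha$. Removing an arc lowers $\Phi$, and the toggles below will lower $\Phi$ and keep $\rho>0$.

Every flow $f$ satisfies
$$b^\top y=\sum_ef_e(\rho_e-1)\ge\sum_ef_e\rho_e-K. \tag{2}$$
Hence $\Phi\ge-K$ and $\rho_e^{-\alpha}\le2K$, so $\rho_e\ge2^{-O(\log^2K)}$. If $e$ is not idle, then integrality of the flow polytope gives a flow with $f_e\ge1$. In that case (2) yields $\rho_e\le K/\alpha+K\le K^2$. *Thus an arc with $\rho_e>K^2$ is idle.*

For each arc we store a past value $\sigma_e\le K^2$ of $\rho_e$, initially $1$. In the data structure we keep a weight $w_e$ within a factor $1\pm\theta$ of $\sigma_e^{-1-\alpha}$, and we keep $\psi=b-\partial^\top w$. Since a flow exists, $\psi$ sums to zero on each connected component.

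When an arc is reported, we read $\rho_e$. If $\rho_e>K^2$, we remove the arc as idle. Otherwise we set $\sigma_e=\rho_e$ and reinsert the arc with its new weight. Either action takes $O(1)$ operations. Between toggles, we therefore have $w_e|\rho_e-\sigma_e|\le\theta$.

Initially and after each deletion, we toggle for as long as $\psi^\top\mathbf 1_S\le-\omega/\beta<0$. We take for $\eta$ a power of two in $[\theta/(2\omega),\theta/\omega]$. All along such a step, $w_e|\rho_e-\sigma_e|\le2\theta$. As $\sigma_e^\alpha\le4$ and $\theta\le1/100$, this gives
$$|\rho_e/\sigma_e-1|\le9\theta,\qquad |\rho_e^{-1-\alpha}-w_e|\le30\,\theta w_e .$$
So $\rho$ stays positive, and the derivative of $\Phi$ in the direction $\mathbf 1_S$ is at most
$$\psi^\top\mathbf 1_S+30\,\theta\omega\le-70\,\theta\omega .$$
Each toggle thus lowers $\Phi$ by at least $35\theta^2$. Over the whole sequence there are at most $(K/\alpha+K)/(35\theta^2)=K^{1+o(1)}$ toggles, and hence $K^{1+o(1)}$ reports. The weights lie in the range required by Lemma 3, and polylogarithmically many bits suffice for them and for the steps.

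When the toggling stops, the minimum in Lemma 3b) exceeds $-1$. Suppose an idle arc $e$ were still present. The maximum of $f_e$ over all flows is $0$. Linear programming duality then gives $\Delta$ with $\partial\Delta\ge0$, $(\partial\Delta)_e\ge1$ and $b^\top\Delta=0$. This $\Delta$ has $\psi^\top\Delta=-\|\Delta\|_w$, a contradiction. $\square$

To prove Proposition 3, create one *slot* for each set $F_j$ and one for each singleton $\{i\}$. Form a digraph on the rows, the slots and a root. Each row has an arc to the root and to every slot containing it. The root has an arc to every slot.

Put $b=-1$ on rows and $b=1$ on slots, and let the root balance the sum. The total value $\sum_ef_e$ of a flow is at most the number of rows and slots, so we may take $K=O(N)$. When the run appends a set, delete the arc from the root to its slot.

Integer flows correspond to matchings between rows and slots that cover all appended slots. So a flow always exists, and $i\in Z$ if and only if the arc from row $i$ to the root is idle. Lemma 4 therefore maintains $Z$. Counters for $|F_j\setminus Z|$ and $|U_j\setminus Z|$ identify the applicable rules in total time $O(N)$. $\square$

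**Proof of Theorem 3.** By Propositions 2 and 3, it suffices to find the test columns in time $N^{1+o(1)}$. Compute a perfect matching of $M$ by the deterministic almost-linear flow algorithm of [4], and then compute the blocks.

Consider an arc $j\to j'$ of the column digraph that comes from an edge $e$. Give it weight $1$ if $e$ is a $\lambda$-edge and $0$ otherwise, and subtract $1$ if the matched edge at $j'$ is a $\lambda$-edge. Two perfect matchings differ by alternating cycles. So a block is dynamic if and only if it has a directed cycle of nonzero weight. In a strongly connected digraph, all cycles have weight zero if and only if the weights are differences of a vertex potential. One graph search checks this.

If the generic entries lie on the diagonal, all appended sets are singletons and $Z$ is their union. Each run then takes time $O(N)$. The test columns are the columns with a generic diagonal entry that the fixed run uses in a step (R1). $\square$

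**Proof of Theorem 4.** Check $\mathcal P^0$ and $\mathcal P^1$, and find the test columns. Since $m=1$, the fixed run leaves exactly one column $j_0$ unused, and $\mathcal P^1-j_0$ is complete.

For any column $c$, the matrix $H$ without column $c$ is square. Fix a free $(p,\lambda)$. By Proposition 1, $\mathcal P^1-c$ is complete if and only if this determinant is nonzero for all $\xi$ with nonzero coordinates.

As in [5, Theorem 1], this means that the determinant is a nonzero monomial in $\xi$. Indeed, a multi-affine polynomial with two or more monomials has the form $\xi_if_1+f_0$, where $f_0,f_1$ are nonzero and do not involve $\xi_i$. It then has a zero with nonzero coordinates. By Lemma 1, $\mathcal P^1-c$ is thus complete if and only if $\mathcal B-c$ has a perfect matching and all its perfect matchings contain the same $\times$-edges.

Compute a perfect matching $\mu$ of $\mathcal B-j_0$ by [4]. Orient its edges from rows to columns, and all other edges of $\mathcal B$ from columns to rows. Since $\mathcal P^1-j_0$ is complete, no directed cycle contains a $\times$-edge. Consequently a walk never repeats a $\times$-edge, and the set of its $\times$-edges determines their order.

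The perfect matchings of $\mathcal B-c$ arise from $\mu$ by switching along a path from $j_0$ to $c$ and along disjoint cycles. So $\mathcal P^1-c$ is complete if and only if $c$ is reachable from $j_0$ and is *uniform*, meaning that all walks from $j_0$ to $c$ have the same $\times$-edges.

Accept if there is no test column, and reject if one is unreachable. Otherwise keep only the vertices that lie on a walk from $j_0$ to a test column. Grow a search tree from $j_0$. Let $\ell(v)$ be the last $\times$-edge on the tree path to $v$, with $\ell(v)=\emptyset$ if there is none. Accept if and only if every remaining arc $e=(v,v')$ satisfies
$$\ell(v')=\begin{cases}e&\text{if $e$ is a $\times$-edge},\\ \ell(v)&\text{otherwise.}\end{cases} \tag{3}$$
This takes time $O(N)$.

Suppose all test columns are uniform. Two walks to a remaining vertex can be extended to a test column by a common walk, whose $\times$-edges are new to both. So every remaining vertex is uniform, and (3) follows.

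Conversely, suppose (3) holds. By induction on the length, $\ell(v)$ is the last $\times$-edge of every walk from $j_0$ to $v$. The preceding $\times$-edge is the label of the tail of $\ell(v)$, and so on. Hence all $\times$-edges of the walk are determined by $v$, and every test column is uniform. $\square$
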